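# Optimal convergence rate per communication round for deterministic distributed optimization with continuous messages

Claude

*Autonomous unpublished manuscript*

Suppose that $n\ge2$ agents, linked by a connected network, seek the minimizer of

$$f(y)=\sum\nolimits_{i=1}^n f_i(y),\qquad y\in\mathbb R^p. \tag{1}$$

Only agent $i$ knows $f_i$, and in each communication round it exchanges real numbers with its neighbors. We ask how fast the error can decrease when time is counted in rounds.

Second-order methods give partial answers. The network Newton method converges linearly on a penalty version of (1) [2]. Xu et al. [1] proved that their algorithm DOAOC, whenever it converges, solves the penalty problem superlinearly, assuming only strong convexity and bounded continuous Hessians. However, its $k$th iteration takes $k+1$ rounds, and for the variant DOAOC-K with $K$ rounds per iteration they obtain a linear rate. The method of [3] converges quadratically with $n-1$ rounds per iteration. The lower bounds known to us leave open how far these rates can be improved, because they confine the agents to linear spans, derivative oracles, or finitely many bits. Appendix A reviews this work.

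This note determines the limit for deterministic algorithms whose messages depend continuously on the sender's objective, with unlimited local computation. The objectives are smooth and strongly convex, and $D$ is the network diameter. The contributions are as follows.

(i) For messages of bounded dimension and any modulus of continuity of the Hessians, no such algorithm is asymptotically faster in the worst case than one Newton step every $D$ rounds. This holds on every network, in every dimension, and for both (1) and its penalty version. With Lipschitz Hessians and messages long enough to carry them, accuracy $\varepsilon$ takes exactly $D\log_2\log(1/\varepsilon)+O(1)$ rounds.

(ii) With Lipschitz Hessians, the order $2^{1/D}$ per round can be exceeded only if the message dimension grows doubly exponentially in time.

(iii) Under the smoothness hypothesis of [1, Theorem 1] alone, superlinear convergence per round is possible on each instance, but no superlinear rate can be guaranteed.

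(iv) Under the same hypothesis, with a small penalty coefficient $\lambda$, the optimal linear factor is $1-\Theta(\sqrt\lambda)$ on a path of length $\Theta(\lambda^{-1/2})$ in sufficiently large fixed dimension.

**Problem reformulation.** Let $W$ be a symmetric, doubly stochastic matrix with positive diagonal whose positive off-diagonal entries are the edges of the network. Put $Z=W\otimes I_p$ and $h(x)=\sum_i f_i(x^i)$ for $x=(x^1,\dots,x^n)$. As in [1], the penalty problem is

$$\min_{x\in\mathbb R^{np}}F(x)=h(x)+\Psi(x),\qquad \Psi(x)=\frac1{2\lambda}x^\top(I-Z)x. \tag{2}$$

We also allow $\lambda=0$, meaning that $\Psi$ is the indicator function of $\{x^1=\dots=x^n\}$. This case is problem (1). Let $x_*$ be the solution of (2), and fix $0<m<M$.

**Assumption 1.** Each $f_i$ is $C^2$, with $mI\preceq\nabla^2f_i\preceq MI$ and $\|\nabla f_i(0)\|\le1$.

**Assumption 2.** Each $f_i$ satisfies $\|\nabla^2f_i(y)-\nabla^2f_i(y')\|\le\omega(\|y-y'\|)$. Here $\omega$ is a given continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$.

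For $\omega(r)=Lr$, these are the assumptions of [1], with a normalization that ensures $\|x_*\|\le\sqrt n/m$. We say that objectives converge when their values, gradients and Hessians converge uniformly on $\mathbb R^p$.

**Definition 1.** An *algorithm with budget* $(\beta_t)$, a nondecreasing sequence, is a deterministic procedure of the following form. All data except the objectives are public. At each time $t=0,1,\dots$, agent $i$ does three things.

1. It takes successive *measurements* $g(f_i)\in\mathbb R^b$, $b\ge1$. Each $g$ and $b$ is chosen by an arbitrary rule from what the agent has measured and received. The map $g$ must be continuous on the admissible functions consistent with the agent's earlier measurements. The sum of $\log_2(b+1)$ over these measurements is at most $\beta_t$.
2. It announces an estimate $x_t^i$.
3. It sends messages to its neighbors, which arrive by time $t+1$.

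Estimates and messages are arbitrary functions of the measured and received data. The error after $t$ rounds is $e_t=\|x_t-x_*\|$.

**Remark 1.** Consider any deterministic method in which, for each fixed history, an agent's estimate and outgoing messages consist of $b$ reals that depend continuously on $f_i$. Treating them as one measurement gives budget $\log_2(b+1)$, however they are computed. Thus DOAOC, DOAOC-K and methods that solve local subproblems exactly are covered. So are compression and branching applied to a bounded number of continuous quantities.

Continuity and determinism cannot simply be dropped. One discontinuous measurement can encode all of $f_i$. One random continuous measurement can convey an arbitrarily fine table of $f_i$ with high probability [4, Remark 5].

**Optimal rate per communication round.** Let $T_*(\varepsilon)$ be the least $T$ for which some algorithm has $e_T\le\varepsilon$ on all instances satisfying Assumptions 1 and 2. Fix $r^\circ>0$ with $\omega(r^\circ)<1$. Let $N_\omega(\varepsilon)$ be the number of iterations of $r\mapsto r\omega(r)$ needed to go from $r^\circ$ to at most $\varepsilon$. Up to a constant factor, this map is the error recursion of Newton's method. Set

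$$\bar\beta=\log_2(p^2+3p+1).$$

Unless stated otherwise, constants may depend on the public data and the budget, but not on the algorithm.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with any network, any $p\ge1$, any $\lambda\ge0$ and a constant budget $\beta$.*

*(a) As $\varepsilon\to0$, we have $T_*(\varepsilon)\ge(1-o(1))DN_\omega(\varepsilon)$. If $\beta\ge\bar\beta$, then*
$$T_*(\varepsilon)=(1+o(1))\,D\,N_\omega(\varepsilon).$$

*(b) Let $\omega(r)=Lr^\alpha$ with $0<\alpha\le1$. Every algorithm has a single instance on which*
$$e_t\ge\exp\big(-C(1+\alpha)^{t/D}\big)\qquad\text{for all }t\ge0.$$
*If $\beta\ge\bar\beta$, then $T_*(\varepsilon)=D\log_{1+\alpha}\log(1/\varepsilon)+O(1)$.*

In particular, under the assumptions of [1], a constant-budget method with $K$ rounds per iteration has worst-case order at most $2^{K/D}$ per iteration. Quadratic convergence therefore requires $K\ge D$, and the order of [3] is optimal on a path. The upper bound comes from a Newton method that relays at most $np(p+3)$ numbers per message. We do not claim it for messages consisting of a single $p$-vector.

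The next theorem shows how long messages must be to improve the order.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\omega(r)=Lr$. Let $\beta_t=\sigma^t$ with $\sigma>1$, and put $\tau=\max\{\sigma,2^{1/D}\}$. Every algorithm has an instance with $e_t\ge\exp(-C(t+1)\tau^t)$ for all $t$. Some algorithm has $e_t\le\exp(-c\tau^t)$ on all instances for all large $t$.*

Thus messages of about $2^{2^{t/D}}$ reals at time $t$ still give only order $2^{1/D}$.

**The case without a modulus and its convergence analysis.** The superlinear convergence theorem of [1] does not use Assumption 2. Let $E(T)$ be the infimum, over algorithms, of the supremum of $e_T$ over instances satisfying Assumption 1 alone.

**Theorem 3.** *Let Assumption 1 hold, with any network, any $p\ge1$, any $\lambda\ge0$ and a constant budget $\beta$.*

*(a) There is $c>0$ such that $E(T)\ge c^{T+1}$ for all $T$.*

*(b) For every algorithm and every positive sequence with $\varepsilon_t^{1/t}\to0$, some instance has $e_t\ge\varepsilon_t$ for all large $t$.*

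*(c) If $\beta\ge\bar\beta$, some algorithm has both $e_t\le C(1-m/M)^{t/D}$ and $e_t^{1/t}\to0$ on every instance.*

Xu et al. also describe a trade-off: a smaller $\lambda$ brings (2) closer to (1) but slows their algorithm. The factor in Theorem 3(c) does not involve $\lambda$, so this slowdown can be avoided on a fixed network. It cannot be avoided uniformly over networks.

**Theorem 4.** *Let Assumption 1 hold, let $0<\lambda\le1/(162M)$, and let the constant budget satisfy $\log_2(p+1)\le\beta\le\lambda mp$. There is a path network with $\Theta(\lambda^{-1/2})$ agents on which*
$$c\sqrt\lambda\le\liminf_{T\to\infty}\frac{\log(1/E(T))}{T}\le\limsup_{T\to\infty}\frac{\log(1/E(T))}{T}\le C\sqrt\lambda .$$
*The positive constants depend only on $m$ and $M$.*

**Remark 2.** For messages of dimension polynomial in $p$, a dimension $p$ of order $\lambda^{-1}\log(1/\lambda)$ suffices, independently of $T$. For comparison, on a quadratic problem the $k$th iteration of DOAOC multiplies the error by $(I-\eta\nabla^2F)^{k+1}$. Its step size condition gives $\eta=O(\lambda)$ on this path, so its worst-case factor per round is at least $1-O(\lambda)$. Theorem 4 says that $\lambda$ can be improved to $\sqrt\lambda$ and no further.

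Appendix B proves a topological lemma, Appendix C constructs the hard instances, and Appendix D analyzes the Newton method. The four theorems are deduced in Appendix E.

**Conclusion.** For deterministic algorithms with continuous messages of bounded but sufficient dimension, the optimal number of rounds is determined asymptotically by the diameter and the modulus of continuity of the Hessians. Additional local computation does not change it, and neither does the penalty reformulation. Without a modulus, the best uniform guarantee is linear.

## Appendix A. Related work

Superlinear convergence per iteration with linear convergence per round also occurs in [5]. The standard lower bounds on rounds for (1) [6, 7] and for (2) [8] assume that iterates lie in prescribed spans, and their dimension grows with the number of rounds. The factor $\sqrt\lambda$ is due to [8] in that model. Theorem 4 establishes it for all continuous messages and all horizons in a fixed dimension.

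Bounds on the order of convergence for derivative oracles go back to work such as [9], and a $\log\log(1/\varepsilon)$ lower bound for second-order convex optimization is proved in [10]. These arguments use the fact that an oracle answer is local. They do not apply to our measurements: a single agent can measure its own minimizer exactly.

Bit lower bounds [11] do not cover real messages. The classical bounds for smooth real messages [12, 13] concern exact computation. Counting dimensions also fails, because Krieg, Novak and Ullrich [4] recover a vector in $\mathbb R^N$ to any precision from $\lceil\log_2N\rceil+1$ adaptive continuous measurements. Our notion of measurement follows theirs. Ullrich [14] has recently given a Borsuk–Ulam theorem for such measurements.

We claim no novelty for the topology in Appendix B. It combines Holsztyński's universal maps [15], the idea of Hurewicz's theorem on dimension-lowering maps [16], and Ostrand's colored covers [17]. The alternating tree in Appendix C is modeled on pointer chasing [18]. The new step is to embed an infinite tree with continuous parameters in smooth strongly convex objectives, so that a whole subtree remains undetermined after each crossing of the network. Relaying local derivatives to form an exact Newton step is the idea of [3].

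## Appendix B. A topological lemma

Let $J$ be countable, and give $[-1,1]^J$ the product topology. For $I\subseteq J$, call a compact set $Y\subseteq[-1,1]^J$ *$I$-free* if every continuous map $\varphi:Y\to[-1,1]^I$ has a *coincidence*, that is, a point $\theta\in Y$ with $\varphi(\theta)=\theta_I$. Such a set is nonempty and is $I'$-free for every $I'\subseteq I$.

**Lemma 1.** *(a) The whole cube is $J$-free.*

*(b) If $Y$ is $I$-free, $I'\subseteq I$ and $s\in[-1,1]^{I'}$, then $Y\cap\{\theta_{I'}=s\}$ is $(I\setminus I')$-free.*

*(c) Let $Y$ be $I$-free, let $I=I_0\sqcup\dots\sqcup I_b$, and let $g:Y\to\mathbb R^b$ be continuous. Then some fiber $g^{-1}(y)$ is $I_j$-free for some $j$.*

*Proof.* Part (a) is the fixed point property of the Hilbert cube. For (b), extend a given map from the slice to $Y$, coordinate by coordinate, using Tietze's theorem. Append the constant coordinates $s$. A coincidence of the resulting map lies in the slice.

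Suppose that (c) fails. For each $y\in g(Y)$ and each $j$, Tietze's theorem gives a continuous $\varphi^{y,j}:Y\to[-1,1]^{I_j}$ with no coincidence on $g^{-1}(y)$. Its coincidence set is compact, and the image of that set under $g$ misses $y$. Hence $y$ has an open neighborhood $U_y$ such that none of $\varphi^{y,0},\dots,\varphi^{y,b}$ has a coincidence on $g^{-1}(U_y)$. By the Lebesgue number lemma, there is $\delta>0$ such that every subset of $g(Y)$ of diameter at most $\delta\sqrt b$ lies in some $U_y$.

Put $\zeta=1/(3b+3)$. For $j=0,\dots,b$, let $\mathcal C_j$ consist of the pairwise disjoint closed cubes
$$\delta\Big(k+\frac{j}{b+1}\mathbf 1+[\zeta,1-\zeta]^b\Big),\qquad k\in\mathbb Z^b.$$
Each coordinate of a point falls in a gap of at most one family. There are $b$ coordinates and $b+1$ families, so the families together cover $\mathbb R^b$.

For each of the finitely many $C\in\mathcal C_j$ that meet $g(Y)$, choose $y$ with $C\cap g(Y)\subseteq U_y$, and set $\varphi^j=\varphi^{y,j}$ on $g^{-1}(C)$. Extend $\varphi^j$ continuously to $Y$. Every point of $Y$ lies over a cube of some family $j$, where $\varphi^j$ has no coincidence. Thus $(\varphi^0,\dots,\varphi^b)$ has no coincidence on $Y$, a contradiction. ∎

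## Appendix C. The hard instances

Put $\mu=(m+M)/2$. For $\lambda>0$, let
$$P=\Big(I+\frac{I-W}{\lambda\mu}\Big)^{-1}=\frac{\lambda\mu}{1+\lambda\mu}\sum_{k\ge0}\frac{W^k}{(1+\lambda\mu)^k}.$$
For $\lambda=0$, let $P=\mathbf 1\mathbf 1^\top/n$. In both cases $P$ is doubly stochastic with positive entries.

Take nonempty sets of agents $A_0,A_1$ at distance $d\ge1$, each of size at most $\nu$. Write $A_l=A_{l\bmod2}$ and
$$\pi_{i,l}=\sum_{j\in A_l}P_{ij},\qquad \gamma=\min_{i,l}\pi_{i,l}>0 .$$

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Put $\psi(\xi;z)=\chi(\|z\|^2)\langle\xi,z\rangle$. Its $z$-derivatives of orders $0$ to $3$ have operator norm at most $C_0\|\xi\|$, where $C_0\ge1$ is independent of $p$. Set
$$\bar\kappa=\frac{M-m}{8C_0(M+m)}<\frac18 .$$

**Proposition 1.** *Let $\kappa_l\in(0,\bar\kappa]$ tend to zero, and define*
$$Q_l=(d+1)\,2^{2d\nu\beta_{(l+1)d}},\qquad r_0=\frac1M,\qquad r_{l+1}=\frac{\gamma\,\kappa_l\,r_l}{12\,Q_l^{1/p}}. \tag{3}$$
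*Every algorithm has an instance satisfying Assumption 1 on which*
$$e_t\ge\tfrac34\,r_{\lfloor t/d\rfloor+1}\qquad\text{for all }t\ge0. \tag{4}$$
*If $\kappa_l\le\omega(r_l)/(4\mu C_0)$ for all $l$, the same holds for the class defined by Assumptions 1 and 2.*

*Proof.* **Step 1: a tree of balls.** Choose a maximal set $\mathcal S_l\subset[-1,1]^p$ with pairwise distances at least $\sqrt p\,Q_l^{-1/p}/3$. Balls of this radius around its points cover the cube. A ball of radius $\Delta\sqrt p$ has volume at most $(\Delta\sqrt{2\pi e})^p\le(6\Delta)^p$, so $|\mathcal S_l|\ge Q_l$.

A *word* of length $l\ge0$ is a sequence $v=(s_0,\dots,s_{l-1})$ with $s_j\in\mathcal S_j$. For each agent $i$, let $B_v^i$ be the closed ball of radius $r_l$ with center
$$c_v^i=\sum_{j<l}\pi_{i,j}\,\kappa_jr_j\,s_j/\sqrt p .$$
By (3), $r_{l+1}\le r_l/96$, and therefore
$$\sum_{j\ge l}\kappa_jr_j\le r_l/4. \tag{5}$$

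If two words of length $l$ first differ at position $j$, their centers are at distance at least $4r_{j+1}-r_{j+1}/2>2r_l$. Their balls are thus disjoint. If $v'$ properly extends a word $v$ of length $l$, then (5) places $B_{v'}^i$ in the open ball of radius $r_l/2$ around $c_v^i$. It follows that, for fixed $i$, the shells
$$\{y:\ r_{|v|}/2\le\|y-c_v^i\|\le r_{|v|}\}$$
of all words $v$ are pairwise disjoint.

**Step 2: the objectives.** Give each word $v$ a parameter $\theta_v\in[-1,1]^p$, owned by the group $A_{|v|}$. Define
$$f_i^\theta(y)=\frac\mu2\|y\|^2-\mu\sum_{l:\,i\in A_l}\ \sum_{|v|=l}\kappa_lr_l^2\,\psi\Big(\frac{\theta_v}{\sqrt p};\frac{y-c_v^i}{r_l}\Big). \tag{6}$$
An agent's objective depends only on the parameters of its group. Agents outside $A_0\cup A_1$ have the fixed objective $\mu\|y\|^2/2$.

The series of values and gradients converge uniformly by (5). The Hessian of the term indexed by $v$, with $|v|=l$, is supported in the shell of $v$. It has norm at most $\mu C_0\kappa_l$ and Lipschitz constant at most $\mu C_0\kappa_l/r_l$. Since the shells are disjoint and $\kappa_l\to0$, the series of Hessians also converges uniformly in $y$ and $\theta$. Hence $f_i^\theta$ is $C^2$ and depends continuously on $\theta$. Moreover,
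$$\|\nabla^2f_i^\theta-\mu I\|\le\mu C_0\bar\kappa=\frac{M-m}{16},\qquad \|\nabla f_i^\theta(0)\|\le2\mu C_0\bar\kappa r_0\le1 .$$
Thus Assumption 1 holds.

At most two terms of the series have nonzero Hessian at one of two given points $y,y'$. Therefore
$$\|\nabla^2f_i^\theta(y)-\nabla^2f_i^\theta(y')\|\le4\mu C_0\sup_l\kappa_l\min\{1,\|y-y'\|/r_l\}.$$
Concavity and monotonicity give $\omega(r)\min\{1,u/r\}\le\omega(u)$. So the additional condition on $\kappa_l$ yields Assumption 2 for every $\theta$.

**Step 3: causality.** Restrict the algorithm to the family (6). The data held by agent $i$ before it measures at time $t$ are determined by the values measured by the agents $j\in A_0\cup A_1$ at times at most $t-\max\{1,\operatorname{dist}(i,j)\}$. This follows by induction on $t$, because messages travel one edge per round and all other objectives are fixed.

Consequently, a group's choices of measurements and its estimates at time $t$ are determined by its own preceding measured values and those of the other group up to time $t-d$.

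**Step 4: the adversary.** Let $I(v,A)$ be the set of scalar coordinates owned by the group $A$ that belong to $v$ or its extensions. We maintain compact sets $Y(A_0)$ and $Y(A_1)$ in the parameter cubes of the two groups. At stage $l$ we also have a word $v_l=(s_0,\dots,s_{l-1})$, and the following hold.

- (P1) For each $j<l$, we have $\theta_{v_j}=s_j$ on $Y(A_j)$.
- (P2) For both groups $A$, the set $Y(A)$ is $I(v_l,A)$-free.
- (P3) On $Y(A_0)\times Y(A_1)$, the values measured by $A_l$ before time $ld$ are constant. So are those measured by $A_{l+1}$ before time $(l-1)d$.

At stage $0$, take the whole cubes and the empty word. Lemma 1(a) gives (P2), and the other conditions are vacuous.

Suppose that stage $l$ has been reached, and put $A=A_{l+1}$. This group does not own $\theta_{v_l}$, so
$$I(v_l,A)=\bigsqcup_{s\in\mathcal S_l}I(v_ls,A).$$
Initially call every letter of $\mathcal S_l$ *alive*. Process the measurements of $A$ at the nonnegative times in $[(l-1)d,(l+1)d)$ chronologically, taking the agents in a fixed order at each time.

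By Step 3 and (P3), the next measurement is the same map for all remaining instances. It therefore defines a continuous map $g:Y(A)\to\mathbb R^b$. Split the alive letters into $b+1$ parts as evenly as possible, and split their coordinate sets accordingly. Lemma 1(c) gives a fiber of $g$ that is free for the coordinates of one part. Replace $Y(A)$ by this fiber, and keep only the letters of that part alive. The measured value is now constant.

This step leaves at least $\lfloor N/(b+1)\rfloor$ of $N$ alive letters. By the budget, the product of all factors $b+1$ in this stage is at most $Q_l/(d+1)$. Since $\lfloor\lfloor N/a\rfloor/a'\rfloor=\lfloor N/(aa')\rfloor$ for positive integers $a,a'$, at least $d+1$ letters stay alive throughout.

Fix an agent $i\in A$. By Step 3, its $d$ estimates at times $ld\le t<(l+1)d$ are now constant. The balls $B^i_{v_ls}$ are disjoint, so there is an alive letter $s_l$ with
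$$x_t^i\notin B^i_{v_ls_l}\qquad\text{for }ld\le t<(l+1)d. \tag{7}$$
Set $v_{l+1}=v_ls_l$, and intersect $Y(A_l)$ with $\{\theta_{v_l}=s_l\}$. By Lemma 1(b), this set is $I(v_{l+1},A_l)$-free. The set $Y(A)$ is $I(v_{l+1},A)$-free because $s_l$ is alive. Thus (P1)–(P3) hold at stage $l+1$.

**Step 5: the solution.** The product sets are nested, nonempty and compact, so some $\theta$ belongs to all of them. For this instance, define
$$\xi^i=\sum_{l:\,i\in A_l}\kappa_lr_l\,s_l/\sqrt p,\qquad x=(P\otimes I_p)\xi .$$
Then $x^i=\lim_l c^i_{v_l}$, and (5) gives $\|x^i-c^i_{v_l}\|\le r_l/4$ for every $l$.

Thus only the terms of (6) indexed by the words $v_l$ contribute at $x^i$, and each of them is affine near $x^i$. By (P1),
$$\nabla f_i^\theta(x^i)=\mu(x^i-\xi^i).$$
For $\lambda>0$, the definition of $P$ gives $\nabla F(x)=0$. For $\lambda=0$, the blocks of $x$ agree and these gradients sum to zero. In both cases $x=x_*$. Finally, (7) gives $e_t\ge r_{l+1}-r_{l+1}/4$ for $ld\le t<(l+1)d$, which is (4). ∎

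## Appendix D. A relayed Newton method

For a positive definite matrix $H$, define
$$S_H(x)=\arg\min_z\Big\{\langle\nabla h(x),z-x\rangle+\tfrac12(z-x)^\top H(z-x)+\Psi(z)\Big\}.$$
The proximal gradient map $S=S_{MI}$ is a contraction with factor $q=1-m/M$ and fixed point $x_*$. Hence the residual $R(x)=\|x-S(x)\|$ satisfies
$$\frac mM\|x-x_*\|\le R(x)\le2\|x-x_*\|,\qquad R(S(x))\le qR(x). \tag{8}$$

Now let $H=\nabla^2h(x)$, and let $z=S_H(x)$ be the Newton point. Let $\bar H$ be the average of $\nabla^2h$ over the segment from $x_*$ to $x$. The optimality conditions for $z$ and $x_*$, together with the monotonicity of $\partial\Psi$, give
$$\langle\bar H(x-x_*)+H(z-x),\,z-x_*\rangle\le0 .$$
Therefore
$$m\|z-x_*\|\le\|H-\bar H\|\,\|x-x_*\|. \tag{9}$$

The algorithm works in phases of $D$ rounds. At time $lD$, all agents know two candidate points, both equal to $0$ when $l=0$. Agent $i$ measures the gradient and Hessian of $f_i$ at its block of each candidate. This is one measurement of dimension $p(p+3)$, so budget $\bar\beta$ suffices.

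The values are relayed and reach everyone by time $(l+1)D$. Each agent selects the candidate $z_l$ with the smaller residual, using a common rule for ties, and announces its block of $z_l$ during the next phase. The new candidates are $S(z_l)$ and the Newton point of $z_l$. Before time $D$, the estimate is $0$.

Write $\rho_l=\|z_l-x_*\|$. By (8) and (9),
$$\rho_l\le\frac{2M\sqrt n}{m^2}\,q^l,\qquad \rho_{l+1}\le\frac{2M}{m^2}\,\|H_l-\bar H_l\|\,\rho_l, \tag{10}$$
where $H_l,\bar H_l$ are the matrices above at $x=z_l$. Under Assumption 1, continuity gives $\|H_l-\bar H_l\|\to0$. Under Assumption 2, these block diagonal matrices satisfy $\|H_l-\bar H_l\|\le\omega(\rho_l)$.

## Appendix E. Proofs of the theorems

For Theorems 1–3, apply Proposition 1 to two single agents at distance $D$, so that $\nu=1$ and $d=D$.

*Proof of Theorem 1.* Choose $\kappa_l=\min\{\bar\kappa,\omega(r_l)/(4\mu C_0)\}$ recursively. Since $Q_l$ is constant and $r_l\to0$, for all large $l$ we have
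$$r_{l+1}=\phi_c(r_l),\qquad\text{where }\phi_c(r)=c\,r\,\omega(r)$$
and $c>0$ is a constant.

Let $N^c(\varepsilon)$ count the iterations of $\phi_c$ needed to reach $\varepsilon$ from a fixed small starting point. As $\phi_c$ is increasing, changing that point changes the count by $O(1)$. Inequality (4) gives $T_*\ge DN^c-O(1)$. For $\beta\ge\bar\beta$, (10) gives $T_*\le DN^C+O(1)$ with $C=2M/m^2$.

For (a), it remains to show that $N^a\sim N^{a'}$ whenever $0<a<a'$. Clearly $N^a\le N^{a'}+O(1)$. Concavity gives $\omega(ur)\ge u\,\omega(r)$ for $0<u\le1$. Induction on $k$ then shows that the iterates satisfy
$$\phi_a^k(r)\ge(a/a')^{2^k-1}\phi_{a'}^k(r).$$
The right side is at least $\phi_{a'}^{k+1}(r)$ once $a'\omega(r)\le(a/a')^{2^k-1}$. Thus $N^{a'}\le(1+1/k)N^a+O_k(1)$ for every $k$, which proves (a).

For (b), any recursion $r_{l+1}=a\,r_l^{1+\alpha}$ whose solution tends to zero has $\log(1/r_l)=\Theta((1+\alpha)^l)$. With (4), this gives the bound on $e_t$. It also shows that $N^c$ and $N^C$ both equal $\log_{1+\alpha}\log(1/\varepsilon)+O(1)$. ∎

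*Proof of Theorem 2.* Use the same choice of $\kappa_l$, and put $a_l=\log(1/r_l)$. By (3), $a_{l+1}\le2a_l+C\sigma^{lD}$ for large $l$. Hence $a_l\le C'(l+1)\tau^{lD}$, and (4) gives the lower bound.

If $\tau=2^{1/D}$, start the method of Appendix D once $\beta_t\ge\bar\beta$. Otherwise, at each large time $t$, every agent measures its gradient at $\lfloor(2^{\beta_t}-1)/p\rfloor$ points. Choose them to form a $\delta_t$-net of the ball of radius $\sqrt n/m$ around $0$, with $\delta_t\le C2^{-\beta_t/p}$.

At time $t+D$, all agents select, by a common rule, an admissible instance $h'$ consistent with these data. They announce its solution $x_*'$. Strong convexity gives
$$m\|x_*'-x_*\|\le\|\nabla h(x_*')-\nabla h'(x_*')\|\le2M\sqrt n\,\delta_t ,$$
which is the required bound. ∎

*Proof of Theorem 3.* With a constant budget, (3) reads $r_{l+1}=c_1\kappa_lr_l$ for a constant $c_1>0$. For (a), take $\kappa_l=\bar\kappa$ for $l\le T/D$, let $\kappa_l$ tend to zero afterwards, and apply (4).

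For (b), put $u_l=\max\{\varepsilon_t: lD\le t<(l+1)D\}$. Then $(2u_l/r_0)^{1/(l+1)}\to0$. Define
$$\kappa_l=\min\Big\{\bar\kappa,\ c_1^{-1}\sup_{j\ge l}(2u_j/r_0)^{1/(j+1)}\Big\}.$$
This sequence is positive and nonincreasing, and it tends to zero. For large $l$, we obtain $r_{l+1}\ge r_0(c_1\kappa_l)^{l+1}\ge2u_l$. Now (4) proves (b).

Part (c) follows from (10) and $\|H_l-\bar H_l\|\to0$. ∎

*Proof of Theorem 4.* Let $k=\lfloor(162\lambda\mu)^{-1/2}\rfloor\ge1$. Take a path with $n=3k$ agents and edge weights $1/3$. Let $A_0$ and $A_1$ be its first and last $k$ agents, so that $\nu=k$ and $d=k+1$.

For either group $A$, the vector $z=P\mathbf 1_A$ has entries in $[0,1]$ and mean $1/3$. It satisfies $(I-W)z=\lambda\mu(\mathbf 1_A-z)$. Summing the first $i$ equations gives $|z_i-z_{i+1}|\le3\lambda\mu n$. Any two entries therefore differ by at most $3\lambda\mu n^2\le1/6$, so $\gamma\ge1/6$. Since $1\le\beta\le\lambda\mu p$, we also have
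$$\log_2Q_l=\log_2(k+2)+2k(k+1)\beta\le6k^2\beta\le p .$$

Take $\kappa_l=\bar\kappa$ for $l\le T/d$, and let $\kappa_l$ tend to zero afterwards. Proposition 1 yields
$$E(T)\ge\frac3{4M}\Big(\frac{\bar\kappa}{144}\Big)^{T/d+1}.$$
As $1/d\le\sqrt{162\lambda\mu}$, this proves the bound on the upper limit.

Conversely, $F$ is $m$-strongly convex and its gradient is $a$-Lipschitz with $a=M+2/\lambda\le3/\lambda$. Nesterov's method [19, Section 2.2], started at $0$, satisfies
$$e_t\le\sqrt{1+a/m}\,\big(1-\sqrt{m/a}\big)^{t/2}\|x_*\| .$$
Each of its steps uses one local gradient and one round, so budget $\log_2(p+1)$ suffices. This proves the bound on the lower limit. ∎
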